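\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{frontmatter}

\title{Optimal Memory and Residual Stimuli in Relative Payoff Sum Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Harley (1981) proposed the relative payoff sum (RPS) rule as an approximation to the learning rule produced by natural selection. We determine, up to absolute constants, the worst-case loss of this stochastic rule for every memory factor and every positive residual. The learner has $n$ actions with equal residuals and payoffs in $[1,2]$, and the payoff distributions change at most once in $L\ge n$ rounds. The best RPS rule loses an amount of order $\sqrt{(n+\log n\log L)/L}$ per round. It is within a constant factor of the best of all learning rules when $n/\log n\ge\log L$, and it is worse by a factor of order $\sqrt{\log L}$ when $n=2$. For large $L/n$ we exhibit a habitat in which selection bounds the memory factor from both sides and the residual from above. For an infinite population playing arbitrary, changing, symmetric 2x2 games, the advantage of a fully informed mutant over the best RPS rule is of worst-case order $\sqrt{\log L/L}$.
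\end{abstract}

\begin{keyword}
Adaptive learning \sep relative payoff sum \sep evolution of memory \sep symmetric games
\end{keyword}
\end{frontmatter}

\section{Introduction}

Harley (1981) carried the idea of evolutionary stability over from behaviors to the rules by which behaviors are learned. He argued that a rule which resists all mutant rules is well approximated by the following one, see also Maynard Smith (1982). An organism keeps a stimulus $S_i(t)>0$ for each of $n$ actions. In round $t$ it chooses action $I(t)=i$ with probability
\[
x_i(t)=\frac{S_i(t)}{\sum_jS_j(t)},
\]
receives a payoff $a(t)$, and sets
\begin{equation}\label{RPS}
S_i(t+1)=(1-\mu)S_i(t)+\mu r+a(t)\one_{\{I(t)=i\}},\quad i=1..n.
\end{equation}
This is the relative payoff sum (RPS) rule with memory factor $\mu$ and residual $r$. A closely related model of human play is due to Roth \& Erev (1995).

Harley's case for the rule rested on qualitative properties and simulations. It was questioned and re-examined by Selten \& Hammerstein (1984), Houston \& Sumida (1987) and Tracy \& Seaman (1995). McNamara \& Houston (1987) studied how past observations should be weighted when a changing quantity is estimated, and Hamblin \& Giraldeau (2009) let learning rules compete in evolutionary simulations. Convergence theorems for the rule with perfect memory were proved by Beggs (2005).

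Our starting point is Perepelitsa (2019), who derived a transport equation for a large population of RPS learners. He found that, with zero residuals, the time needed to learn a dominant action is proportional to $1/\mu$. He concluded that selection should favor small residuals and large memory factors. The transport equation is a first-order approximation and omits the randomness of an individual's choices. It cannot show where this tendency stops, or how good the resulting rule is.

This paper answers both questions, up to constant factors and in the worst case, for the stochastic rule \eqref{RPS} itself. The main result is a single formula for the loss in an environment that changes at most once in $L$ rounds. It holds for all $n$, $L$, $\mu$ and $r$. Two of its four terms have counterparts in the transport equation. The other two are stochastic, and they penalize a short memory and a small residual.

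The formula allows a comparison with all other learning rules. In machine learning our setting is called the switching bandit problem. No rule can guarantee a loss of smaller order than $\sqrt{n/L}$, and the guarantees of Auer et al.\ (2002), Garivier \& Moulines (2011) and Besson et al.\ (2022) for specially designed algorithms exceed this by at least a logarithmic factor. We show that Harley's rule attains the order $\sqrt{n/L}$ exactly when $n/\log n$ is at least of order $\log L$. To do so it needs a residual much smaller than a single payoff.

Small residuals are also the difficult case. The usual argument follows the logarithm of the weight of the best action, as in Auer et al.\ (2002), and it gives the upper bound when $r$ is larger than a constant. For small $r$ it fails, because the stimulus of the best action repeatedly decays almost to zero. We replace it by two Lyapunov functions, one for the discovery of good actions and one for their retention.

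Finally, we treat frequency-dependent payoffs for all symmetric 2x2 games in an infinite population. We make no claim about games with more actions, and we do not claim that any RPS rule is exactly uninvadable. The results are stated in section \ref{sec:model} and proved in the Appendix.

\section{The Model}\label{sec:model}

Let $n\ge2$ and $L\ge1$ be integers. An \emph{environment} assigns to each round and each action a payoff distribution on $[1,2]$. The assignment is fixed in advance and is constant on consecutive \emph{epochs}, each at least $L$ rounds long. Payoffs are drawn independently of the past, and the learner sees only its own payoff.

Let $\pi_i(t)$ be the mean payoff of action $i$. The loss in round $t$, and the loss in the environment, are
\begin{equation}\label{loss}
e_t=\max_i\pi_i(t)-\E\,\pi_{I(t)}(t),\qquad \limsup_{T\to\infty}\frac1T\sum_{t<T}e_t .
\end{equation}
The \emph{worst-case loss} of a rule is the supremum of its loss over all environments. For the RPS rule with $0<\mu\le1$, $r>0$ and any fixed positive initial stimuli, we denote it by $\LL(\mu,r)$.

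Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. We have not tried to optimize them.

\subsection{The loss of an RPS rule}

Put $\rho=\mu r$ and $\ell=\max\{0,\log\frac1{\mu+\rho}\}$, and let
\begin{equation}\label{F}
F(\mu,r)=\min\left\{1,\ n\rho+\mu\log n+\frac1{\rho L}+\frac{\ell}{\mu L}\right\}.
\end{equation}

\begin{theorem}\label{th1}
For all $n\ge2$, $L\ge1$, $0<\mu\le1$ and $r>0$,
\[
cF(\mu,r)\le\LL(\mu,r)\le CF(\mu,r).
\]
\end{theorem}

The four terms have the following meaning.
\begin{itemize}
\item $n\rho$ is the cost of trying bad actions because of their residuals.
\item $\mu\log n$ is the smallest payoff advantage that a memory of $1/\mu$ rounds can reliably resolve among $n$ actions.
\item $1/\rho$ is the loss per epoch from waiting for a forgotten action to be rediscovered.
\item $\ell/\mu$ is the loss per epoch while that action takes over. It corresponds to the learning time of Perepelitsa (2019).
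\end{itemize}
If the memory is viewed as a population of $1/\mu$ past payoffs, the first, second and fourth terms are analogues of the mutation load of Haldane (1937), the drift load of Kimura, Maruyama \& Crow (1963), and the cost of selection of Haldane (1957).

\subsection{Comparison with other learning rules}

A \emph{learning rule} is any randomized way of choosing an action from one's own past actions and payoffs. It may depend on $n$ and $L$. Let
\[
\RR=\sqrt{\frac{n+\log n\log L}{L}},\qquad
\mu_*=\sqrt{\frac{\log L}{L\log n}},\qquad
r_*=\sqrt{\frac{\log n}{n\log L}}.
\]

\begin{theorem}\label{th2}
Let $L\ge n\ge2$. Then
\[
c\RR\le\inf_{\mu,r}\LL(\mu,r)\le\LL(\mu_*,r_*)\le C\RR .
\]
If $n/\log n\ge\log L$, every learning rule has worst-case loss at least $c\LL(\mu_*,r_*)$. If $n=2$, there is a learning rule whose worst-case loss is at most $C(\log L)^{-1/2}\inf_{\mu,r}\LL(\mu,r)$.
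\end{theorem}

In this worst-case sense, Harley's proposal is right up to a constant factor for large repertoires of behavior, and misses by a slowly growing factor for two behaviors.

\subsection{Selection of the memory factor}

The worst environment depends on the rule, whereas selection compares different rules under the same conditions. Call a probability distribution on environments a \emph{habitat}. A mutant rule \emph{invades} a resident rule if its expected loss in the habitat is strictly smaller.

\begin{theorem}\label{th3}
If $L/n$ exceeds an absolute constant, there is a habitat in which the rule $(\mu_*,r_*)$ invades every RPS rule $(\mu,r)$ that violates one of the inequalities
\begin{equation}\label{window}
\frac{c\log L}{L\RR}\le\mu\le\frac{C\RR}{\log n},\qquad
\frac{c}{L\RR}\le\mu r\le\frac{C\RR}{n}.
\end{equation}
\end{theorem}

When $n/\log n\le\log L$, these inequalities fix $\mu$ within a constant factor of $\mu_*$. The selected memory then lasts about the square root of the length of an epoch, up to logarithms. For all $n$ they give
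\[
r\le C\left(\frac1{\log L}+\frac{\log n}{n}\right).
\]
Thus, in this habitat, selection does keep the residual small and the memory much shorter than an epoch, as Perepelitsa (2019) suggested, but both tendencies stop at definite scales. Note that $r$ is measured in units of one payoff. The limit of infinitesimal payoffs with a fixed positive residual corresponds to $r\to\infty$, and so it does not contain the selected rules.

\subsection{Symmetric 2x2 games}

Now let $n=2$, and let each epoch have its own payoff matrix $(a_{ij})$ with entries in $[1,2]$. An infinite population uses the rule \eqref{RPS}, starting from any distribution of positive stimuli with bounded support. Write $m_t=\E x_1(t)$ for the population frequency of action 1. In round $t$ each agent meets an opponent who plays action 1 with probability $m_t$, independently of the agent's past. Hence
\[
\pi_i(t)=a_{i1}m_t+a_{i2}(1-m_t).
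\]
This is the population model of Perepelitsa (2019) with simultaneous rounds and without the expansion in small payoffs.

A rare mutant does not affect $m_t$. Therefore $e_t$ in \eqref{loss} is the advantage of a mutant that knows the game and $m_t$, and it bounds the advantage of every mutant learning rule. Let $\LL^{g}(\mu,r)$ be the supremum of the loss over all sequences of games with epochs of at least $L$ rounds.

\begin{theorem}\label{th4}
Let $n=2$ and $L\ge2$. Then $\LL^g(\mu,r)\ge cF(\mu,r)$ for all $\mu,r$. There is an absolute constant $r_0$ such that $\LL^g(\mu,r)\le CF(\mu,r)$ for all $\mu$ and all $r\ge r_0$. Consequently
\[
c\sqrt{\frac{\log L}{L}}\le\inf_{\mu,r}\LL^g(\mu,r)\le\LL^g(\mu_*,r_0)\le C\sqrt{\frac{\log L}L}.
\]
\end{theorem}

The bound is uniform over games with a dominant action, a mixed equilibrium, or two pure equilibria, including degenerate ones.

\section{Appendix: proofs}

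\subsection{A logarithmic estimate}

Write $s_i=(1-\mu)S_i$, $s_J=\sum_{i\in J}s_i$ and $\sigma=\sum_is_i$. After the round the stimuli are $s_i+\rho+a\one_{\{I=i\}}$. Our Lyapunov functions depend only on ratios of stimuli, so the factor $1-\mu$ does not affect them. We write $\Delta$ for the increment over one round and $\E_t$ for expectation given the past. For $x=x_1$,
\begin{equation}\label{dx}
\Delta x=\frac{a(\one_{\{I=1\}}-x)+\rho(1-nx)}{\sigma+n\rho+a}.
\end{equation}

Let $\delta=n\rho+\mu\log n$. Since $e_t\le1$, in proving upper bounds we may assume $\delta\le\delta_0$, where the small absolute constant $\delta_0$ is chosen after all the others. Then $\mu$ and $n\rho$ are small and $\ell\ge1$. By \eqref{RPS}, after a finite deterministic number of rounds, which we discard,
\begin{equation}\label{box}
s_i\ge r/2,\qquad 0.9\le\mu\sigma\le2.1 .
\end{equation}
In particular $\mu/3\le1/\sigma\le2\mu$ and $|\Delta x|\le6\mu$.

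Let $g_i=\max_j\pi_j-\pi_i\in[0,1]$ be the \emph{gap} of action $i$, and let $G=\sum_ix_ig_i$, so that $e_t=\E G$. Given weights $w_i\in[0,1]$, put
\[
W=\sum_iw_i,\qquad D=\sum_iw_is_i,\qquad H=\log(D/\sigma).
\]
By \eqref{box}, $\rho W\le2\mu D\le D$.

\begin{lemma}\label{lem1}
If $D\ge2$, then
\[
\sigma\,\E_t\Delta H\ge G-n\rho-\frac1D\Big(\sum_iw_ig_is_i+2-\frac{rW}4\Big).
\]
\end{lemma}

\begin{proof}
We have
\begin{align*}
\Delta H&=\log\Big(1+\frac{w_Ia}D\Big)+\log\Big(1+\frac{\rho W}{D+w_Ia}\Big)-\log\Big(1+\frac{n\rho+a}\sigma\Big)\\
&\ge\frac{w_Ia}D-\frac{2w_I}{D^2}+\frac{\rho W}{3D}-\frac{n\rho+a}{\sigma}.
\end{align*}
Average with the probabilities $s_i/\sigma$ and use $\sigma\rho\ge0.9r$.
\end{proof}

Suppose that a set $B$ of actions satisfies $r|B|\ge8$, and that its gaps are at most $g$ during $\tau$ consecutive rounds. Take $w=\one_B$. Then $D\ge4$, and Lemma \ref{lem1} gives $\E_t\Delta H\ge\mu G/3-2\mu(n\rho+g)$. Also $(\mu+\rho)/10\le|B|\rho/5\le D/\sigma\le1$. Summing over these rounds,
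\begin{equation}\label{easy}
\sum e_t\le C\Big(\frac\ell\mu+(n\rho+g)\tau\Big).
\end{equation}
Here the payoff distributions may vary from round to round.

\subsection{The upper bound in Theorem \ref{th1}}

It suffices to show that for any $\tau$ consecutive rounds of one epoch
\begin{equation}\label{epoch}
\sum e_t\le C\Big(\frac1\rho+\frac\ell\mu+\delta\tau\Big),
\end{equation}
because at most $T/L+1$ epochs meet the first $T$ rounds. Fix the constants
\begin{gather*}
C_1=1000,\qquad u_0=12C_1,\qquad \kappa=1/u_0,\qquad \beta=\kappa/4,\\
\nu=27C_1,\qquad \eta=\frac1{12\nu+60},\qquad b=\frac{32}\eta,
\end{gather*}
and let $A$ be a constant that is sufficiently large in terms of these.

If at least $8/r$ actions have gap at most $A\delta$, then \eqref{epoch} follows from \eqref{easy}. So assume
\begin{equation}\label{few}
r\,\#\{i:g_i\le A\delta\}<8 .
\end{equation}
Then $r<8$, and so $\log(1/\mu)\le C\ell$.

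\medskip\noindent\emph{Step 1: choice of weights.}
Let $k(g)=\#\{i:g_i\le g\}$. Choose $\lambda\ge0$ to maximize $k(\lambda)e^{-\beta\lambda/\mu}$, and write $k=k(\lambda)$. Since $k(0)\ge1$,
\begin{equation}\label{count}
\lambda\le\frac{\mu\log n}\beta\le\frac{A\delta}{4},\qquad k(\lambda+\mu v)\le ke^{\beta v}\quad\text{for all }v\ge0 .
\end{equation}
In particular $kr<8$. Define
\[
v_i=\frac{\max\{g_i-\lambda,0\}}\mu,\qquad w_i=\frac b{b+v_i}.
\]
As $v_i\le1/\mu$, we have $D/\sigma\ge b\mu/2\ge\mu$ and $D\ge2$. The identity $w_iv_i=b(1-w_i)$ gives
\begin{equation}\label{ident}
\sum_iw_iv_is_i=b(\sigma-D).
\end{equation}
Hence $\sum_iw_ig_is_i\le\lambda D+3b$, and Lemma \ref{lem1} yields
\[
\E_t\Delta H\ge\frac\mu3G-C\mu\Big(\delta+\frac1D\Big),\qquad \log\mu\le H\le0 .
\]
Thus \eqref{epoch} will follow from
\begin{equation}\label{goal}
\sum\E\frac1D\le C\Big(\frac1\rho+\mu\tau\Big).
\end{equation}

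\medskip\noindent\emph{Step 2: discovery.}
Let $B_0=\{i:v_i=0\}$, a set of $k$ actions, and let $\phi=s_{B_0}/D\in[0,1]$.

\begin{lemma}\label{lem2}
If $1-D/\sigma\ge\eta$, then $\E_t\Delta\phi\ge k\rho/(3D)$.
\end{lemma}

\begin{proof}
With $\hat D=D+\rho W$,
\begin{align*}
\Delta\phi&=\frac{a\one_{\{I\in B_0\}}-\phi w_Ia+k\rho-\phi\rho W}{\hat D+w_Ia}\\
&\ge\Big(\frac a{\hat D}-\frac4{\hat D^2}\Big)\one_{\{I\in B_0\}}-\frac{\phi(w_Ia+\rho W)}{\hat D}+\frac{k\rho}{3D}.
\end{align*}
Let $\bar\pi$ be the average of $\pi_i$ over $B_0$ with weights $s_i$. For $i\notin B_0$ we have $\bar\pi-\pi_i\ge\mu v_i$. Using $s_{B_0}=\phi D$ and \eqref{ident},
\[
\E_t\big[a\one_{\{I\in B_0\}}-\phi w_Ia\big]=\frac\phi\sigma\sum_{i\notin B_0}w_is_i(\bar\pi-\pi_i)\ge\mu\phi\, b\Big(1-\frac D\sigma\Big).
\]
Also $4s_{B_0}/(\sigma\hat D^2)\le8\mu\phi/\hat D$. Therefore
\[
\E_t\Delta\phi\ge\frac{k\rho}{3D}+\frac{\mu\phi}{\hat D}\big(b\eta-8-rW\big).
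\]
By \eqref{few}, actions with $g_i\le A\delta$ contribute less than 8 to $rW$. Every other action has $w_i\le2b\mu/(A\delta)$, so together they contribute at most $2bn\rho/(A\delta)\le2b/A\le16$. Since $b\eta=32$, the last bracket is nonnegative.
\end{proof}

\medskip\noindent\emph{Step 3: retention.}
In the states not covered by Lemma \ref{lem2}, the learner almost always plays good actions. We show that it rarely leaves them.

\begin{lemma}\label{lem3}
There is a function $\psi\ge0$ of the ratios of stimuli such that:
\begin{itemize}
\item[(i)] if $1-D/\sigma<\eta$, then $\psi\le1/2$;
\item[(ii)] if $\psi\le1$, then $1/D\le20\mu$ and $\E_t\Delta\psi\le Ck\rho\mu$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $B=\{i:v_i\le b\}$ and $Y=s_B$. Then $w_i\ge1/2$ exactly when $i\in B$. For $i\notin B$ put $u_i=v_i-b$, so that every action in $B$ has mean payoff at least $\pi_i+\mu u_i$. For a set $J$ disjoint from $B$ define the odds $o_J=s_J/Y$. We write $o_i$ when $J=\{i\}$, and $O$ when $J$ is the complement of $B$.

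\smallskip\noindent\emph{Construction.} Put
\[
u_2=\frac{A\delta}{2\mu},\qquad u_1=\min\Big\{u_2,\ u_0+\frac1{2\beta}\log\frac8{kr}\Big\},
\]
so that $u_0\le u_1\le u_2$. Split the complement of $B$ into $J_0,J_1,J_2,J_3$ according as $u_i$ lies in $(0,u_0]$, $(u_0,u_1]$, $(u_1,u_2]$ or $(u_2,\infty)$.

For large $A$, the inequality $u_i\le u_2$ implies $g_i\le A\delta$. By \eqref{few}, $\gamma:=r|J_1|$ and $r|J_2|$ are at most 8. By \eqref{count}, $\#\{i\notin B:u_i\le u\}\le Cke^{\beta u}$, and hence
\begin{equation}\label{sizes}
|J_0|\le Ck,\qquad\gamma^2\le Ckr .
\end{equation}

The \emph{blocks} are the singletons $\{i\}\subset J_1$, and the sets $J_2$ and $J_3$ when they are nonempty. Give them the levels $u_J=u_i$, $u_1$ and $u_2$, respectively. Then
\begin{equation}\label{blocks}
u_0\le u_J\le\frac1\mu,\qquad r|J|\le\frac{u_J}{240},\qquad\sum_{\text{blocks}}|J|e^{-2\beta u_J}\le Ck .
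\end{equation}
For the second bound use $8\le u_0/240$ and $nr\le2u_2/A$. In the sum, the singletons contribute at most $\int_0^\infty2\beta e^{-2\beta u}\,Cke^{\beta u}du\le Ck$. The set $J_2$ contributes at most $(8/r)(kr/8)=k$, and $J_3$ at most $n^{1-\beta A}\le1$.

Let $P=\sum o_io_j$, summed over ordered pairs of distinct $i,j\in J_1$. Define
\[
\psi=2\big(1-e^{-\nu o_{J_0}}\big)+\sum_{\text{blocks}}e^{-\kappa u_J}\big(e^{\kappa u_Jo_J}-1\big)+P+\gamma o_{J_1}.
\]
All terms are nonnegative and nondecreasing in the odds.

\smallskip\noindent\emph{Size of $\psi$.} If $1-D/\sigma=\sum_ix_i(1-w_i)<\eta$, the complement of $B$ has probability less than $2\eta$, so $O\le3\eta$. By convexity $e^{-\theta}(e^{\theta o}-1)\le o$ for $\theta>0$ and $0\le o\le1$. Thus $\psi\le(2\nu+10)O\le1/2$, which is (i).

Now let $\psi\le1$. Then $o_{J_0}\le1$. Every block has $o_J\le2$, because $\kappa u_J\ge1$. Next, $o_{J_1}^2\le P+2o_{J_1}$ gives $o_{J_1}\le3$. Hence $O\le8$ and $Y\ge\sigma/9$. It follows that $1/Y\le10\mu$ and $1/D\le2/Y\le20\mu$.

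\smallskip\noindent\emph{Increments of the odds.} Let $J$ be disjoint from $B$, with $u_i\ge u\ge0$ on $J$, and write $o=o_J$. Its new value satisfies $o'\le o+\xi+\zeta$, where
\[
\xi=\frac aY\one_{\{I\in J\}}-\frac{oa}{Y+a}\one_{\{I\in B\}},\qquad\zeta=10\mu\rho|J| .
\]
The two events have probabilities $oY/\sigma$ and $Y/\sigma$. Therefore
\[
\E_t\xi\le\frac o\sigma\Big(\frac4Y-\mu u\Big),\qquad\frac o{\sigma Y}\le\E_t\xi^2\le\frac{4o(1+o)}{\sigma Y},
\]
and so
\begin{equation}\label{moments}
\E_t\xi\le\mu^2o\Big(C_1-\frac u3\Big),\qquad\frac{\mu^2o}9\le\E_t\xi^2\le C_1\mu^2o,\qquad|\xi|\le C_1\mu .
\end{equation}
We now bound the drift of each part of $\psi$, using
\begin{equation}\label{taylor}
1+y+y^2/3\le e^y\le1+y+y^2\qquad(|y|\le1).
\end{equation}

\smallskip\noindent\emph{The set $J_0$.} With $u=0$, \eqref{moments} and \eqref{taylor} give
\[
\E_te^{-\nu\xi}\ge1-\nu C_1\mu^2o+\nu^2\mu^2o/27=1 .
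\]
So the first term of $\psi$ has drift at most $2\nu\zeta\le Ck\rho\mu$.

\smallskip\noindent\emph{The blocks.} Let $u=u_J$ and $\theta=\kappa u$. Then $|\theta\xi|\le1$, $C_1\le u/12$ and $\theta C_1=u/12$. Hence
\[
\E_te^{\theta o'}\le e^{\theta o}\exp\Big\{\theta\mu^2\Big(10r|J|-\frac{ou}6\Big)\Big\}.
\]
By \eqref{blocks}, the expression in braces is always at most 1, and it is nonpositive when $o\ge1/4$. The drift of the block's term is therefore at most
\[
20\,\theta e^{-3\theta/4}\mu\rho|J|\le C\mu\rho|J|e^{-2\beta u_J}.
\]
By \eqref{blocks}, these drifts sum to at most $Ck\rho\mu$.

\smallskip\noindent\emph{The pairs.} Let $\xi_i$ be the variable $\xi$ for $J=\{i\}$. For distinct $i,j\in J_1$,
\[
\E_t\xi_i\le-3C_1\mu^2o_i,\qquad\E_t\xi_i\xi_j\le\frac{4o_io_j}{\sigma Y}\le80\mu^2o_io_j .
\]
So replacing every $o_i$ by $o_i+\xi_i\ge0$ does not increase $P$ on average. With $o=o_{J_1}$ and $\zeta=10\mu^2\gamma$ we obtain
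\[
\E_t\Delta(P+\gamma o)\le2\zeta o+\zeta^2-3C_1\mu^2\gamma o+\gamma\zeta\le C\mu^2\gamma^2 .
\]
By \eqref{sizes} this is at most $Ck\rho\mu$, and (ii) follows.
\end{proof}

\medskip\noindent\emph{Step 4: conclusion.}
Let $U=\min\{1-\phi/2,\ \psi\}\in[0,1]$. If $U=\psi$, then $\psi\le1$ and $\Delta U\le\Delta\psi$, so Lemma \ref{lem3}(ii) applies. Otherwise $\psi>1/2$ and $\Delta U\le-\Delta\phi/2$, and by Lemma \ref{lem3}(i) we may apply Lemma \ref{lem2}. In both cases
\[
\E_t\Delta U\le-\frac{k\rho}{6D}+Ck\rho\mu .
\]
Summing over the rounds and dividing by $k\rho$ gives \eqref{goal}. This proves \eqref{epoch}.

\subsection{The lower bound in Theorem \ref{th1}}

We use three environments in which each payoff distribution is a single point. Write $x=x_1$. For the first two we do not assume that $\delta$ is small.

\medskip\noindent\emph{Environment 1.}
Action 1 always pays 2 and the others pay 1. Since $\liminf S_i\ge r$ and $\limsup\sum_iS_i\le nr+2/\mu$, the loss is at least
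\begin{equation}\label{E1}
\frac{(n-1)\rho}{n\rho+2}\ge\frac16\min\{1,n\rho\}.
\end{equation}

\medskip\noindent\emph{Environment 2.}
Action 1 always pays $1+\varepsilon$ and the others pay 1. We claim that
\begin{equation}\label{E2}
\text{the loss is at least }\frac\varepsilon5\quad\text{if}\quad n\rho\le1\ \text{ and }\ 0<\varepsilon\le\frac{\min\{1,\mu\log n\}}{18}.
\end{equation}
Let $Z=(1+n\rho)/\mu$ and $z=\sigma+n\rho+1$. After finitely many rounds, the two possible denominators $z$ and $z+\varepsilon$ in \eqref{dx} lie in $[0.99Z,1.06Z]$. Then $z\le3/\mu$ and $|\Delta x|\le2\mu$. The two possible new values of $x$ differ by at least $1/z$. Hence
\[
\E_t\Delta x\le\frac{\varepsilon x(1-x)}z+\frac\rho Z\Big(\frac1{0.99}-\frac{nx}{1.06}\Big),\qquad\E_t(\Delta x)^2\ge\frac{x(1-x)}{z^2}.
\]
Take $\theta=\frac12\min\{\log n,1/\mu\}$ and $f=e^{-\theta x}\in[n^{-1/2},1]$, and apply \eqref{taylor} to $-\theta\Delta x$. Since $\varepsilon\le\theta/(3z)$, the terms containing $x(1-x)$ have a nonnegative sum. Therefore
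\[
\E_t\Delta f\ge\frac{\theta\rho}Z\Big(\frac{\sqrt n\,x}{1.06}-\frac1{0.99}\Big).
\]
As $f$ is bounded, the time average of $\E x$ is eventually below $1.1/\sqrt n<4/5$. This proves \eqref{E2}.

Together, \eqref{E1} and \eqref{E2} give $\LL\ge c\min\{1,\delta\}$. So we may now assume $\delta\le\delta_0$ and use \eqref{box}.

\medskip\noindent\emph{Environment 3.}
Divide time into cycles of $3L$ rounds. For each cycle choose $T_0$ uniformly from $\{L,\dots,2L-1\}$, independently of everything else. In the first $T_0$ rounds of the cycle, action 1 pays 1 and the others pay 2. In the remaining rounds, action 1 pays 2 and the others pay 1. The loss per round is $\E x$ in the first phase and $1-\E x$ in the second. We claim that the expected loss in one cycle is at least
\begin{equation}\label{E3}
c\min\Big\{L,\ \frac1\rho+\frac\ell\mu\Big\}.
\end{equation}
By the reverse Fatou lemma, some realization of the switching times then has loss at least \eqref{E3} divided by $3L$. This will complete the proof of Theorem \ref{th1}.

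Count rounds from the start of the cycle. Within $j_0=\min\{L,\lfloor1/(24\mu)\rfloor\}$ rounds on either side of $T_0$, the value of $x$ stays within $1/4$ of $x(T_0)$. These rounds cost at least $j_0/2$ in total. This proves \eqref{E3} when $\mu L$ is bounded by a constant. So let $\mu L$ be large, and put
\[
h=\max\{200(\mu+\rho),\ e^{-\mu L/200}\}\le1/16 .
\]

In the first phase, \eqref{dx} gives $\E_t\Delta x\le-\mu x(1-x)/3+2\mu\rho$. By concavity,
\[
\E_t\Delta\log(x+h)\le-\frac\mu{12}\one_{\{h\le x\le1/2\}}+\frac{\mu}{100}.
\]
Apply this in rounds $L,\dots,2L-1$ to the process whose first phase never ends. It agrees with the true process up to $T_0$ and is independent of $T_0$. We get
\[
\Prob\big(h\le x(T_0)\le\tfrac12\big)\le\frac{12}{\mu L}\log\frac2h+0.12\le\frac14 .
\]

Suppose first that $\Prob(x(T_0)>1/2)\ge1/4$. Then the probabilities $p_t=\Prob(x(t)>1/2)$ for that process satisfy $\sum_{t=L}^{2L-1}p_t\ge L/4$. At most $L/8+1$ of these rounds have $\Prob(T_0>t)<1/8$. So the first phase costs at least $\frac12\sum p_t\Prob(T_0>t)\ge cL$.

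Otherwise $\Prob(x(T_0)<h)\ge1/2$, and we condition on this event. In the second phase $\E_t\Delta x\le4\mu(x+\rho)$, so
\[
\E x(T_0+j)\le2he^{4\mu j}\le\frac12\qquad\text{for }j\le\min\Big\{L,\frac1{4\mu}\log\frac1{4h}\Big\}.
\]
This costs at least $c\min\{L,\ell/\mu\}$, and at least $cL$ if $h=e^{-\mu L/200}$.

Since $1/\rho\le\ell/\mu$ for $r\ge1$, only the case $r<1$, $h=200(\mu+\rho)$ remains. Then $S_1(T_0)\le C$. As long as action 1 is not played,
\[
x(T_0+j)\le C\mu(1-\mu)^j+2\rho\le1/2 .
\]
These bounds have sum at most $C$ over $j\le1/\rho$. So with probability at least $c$, action 1 is not played for $\min\{L,\lfloor1/\rho\rfloor\}$ rounds. This proves \eqref{E3}.

\subsection{Optimal parameters}

\begin{proof}[Proof of Theorem \ref{th2}]
For $(\mu_*,r_*)$ we have $\rho=(nL)^{-1/2}$ and $\ell\le\log L$, so $F\le C\RR$.

For arbitrary parameters, $n\rho+1/(\rho L)\ge2\sqrt{n/L}$. If $\mu+\rho\le L^{-1/4}$, then $\ell\ge\frac14\log L$, and so $\mu\log n+\ell/(\mu L)\ge\sqrt{\log n\log L/L}$. Otherwise $\delta\ge\frac12L^{-1/4}\ge c\sqrt{\log n\log L/L}$. As $\RR\le C$, we get $F\ge c\RR$. The first statement now follows from Theorem \ref{th1}.

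For the second statement we use the classical lower bound for bandits, from the proof of Theorem 5.1 of Auer et al.\ (2002). It says that for $L\ge n\ge2$ and any randomized rule, there are fixed Bernoulli payoff distributions for which $\sum_{t<L}e_t\ge c\sqrt{nL}$. Add 1 to the payoffs and apply this to successive epochs of length $L$, treating the earlier history as part of the rule's randomization. Every rule then has worst-case loss at least $c\sqrt{n/L}$. This is at least $c\RR$ when $n/\log n\ge\log L$.

For $n=2$ we use a cumulative sum rule in the style of Page (1954). Let $N=\lceil\sqrt L\rceil+1$, and keep a counter $y\in[0,N]$.
\begin{itemize}
\item If $0<y<N$, make a \emph{trial}: play each action once, add the payoff difference $a_1-a_2$ to $y$, and truncate to $[0,N]$.
\item If $y=N$, play action 1 for $N$ rounds and set $y=N-1$.
\item If $y=0$, play action 2 for $N$ rounds and set $y=1$.
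\end{itemize}
Consider $\tau$ rounds of an epoch with, say, $g=\pi_1-\pi_2>0$. We may suppose that the epoch continues afterwards. Let $N_1$ be the number of trials and $N_2$ the number of stays at 0 begun in these rounds. The loss is at most $N+g\E N_1+gN\E N_2$, and there are at most $\tau/N+2$ visits to $N$.

Before truncation a trial raises $y$ by $g$ on average, and each visit to $N$ removes at most 2. Hence $g\E N_1\le N+2(\tau/N+2)$. By Hoeffding's lemma, an untruncated trial does not increase $e^{-gy}$ on average. A stay at 0 lowers $e^{-gy}$ by at least $g/2$, and a visit to $N$ raises it by at most $2ge^{-g(N-1)}\le C/N$. Hence $g\E N_2\le C(1+\tau/N^2)$. The total loss is at most $C(N+\tau/N)$, so the worst-case loss is at most $C/\sqrt L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
Let $C_*$ be an absolute constant with $\LL(\mu_*,r_*)\le C_*\RR$. Take the habitat that gives probability $1/3$ to each of Environments 1, 2 and 3, with $\varepsilon=16C_*\RR$. Note that $\RR$ is as small as we wish when $L/n$ is large.

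A rule that is not invaded has expected loss at most $3C_*\RR$ in each of the three. Then \eqref{E1} gives $n\rho\le C\RR$, and \eqref{E2} gives $\mu\log n\le18\varepsilon$. So $\delta\le\delta_0$, and \eqref{E3} gives $1/\rho+\ell/\mu\le CL\RR$.

It remains to bound $\mu$ from below. If $\mu+\rho\le L^{-1/4}$, use $\ell\ge\frac14\log L$. Otherwise, since $\rho\le C\RR/n\le\frac12L^{-1/4}$, we have $\mu\ge\frac12L^{-1/4}\ge c\log L/(L\RR)$.
\end{proof}

\subsection{Frequency-dependent payoffs}

We prove Theorem \ref{th4}. Environments 1--3 consist of games whose payoffs do not depend on the opponent, so $\LL^g\ge cF$. The last statement follows from the two bounds and the computation of $F$ in the previous section.

For the upper bound, let $r\ge r_0\ge8$ and $\delta\le\delta_0$. It suffices to show that for $\tau$ consecutive rounds of one epoch
\begin{equation}\label{gamegoal}
\sum e_t\le C(\ell/\mu+\rho\tau).
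\end{equation}
Let $d_t=\pi_1(t)-\pi_2(t)$, so that $e_t\le|d_t|$. On any stretch where $d_t\ge0$ throughout, or $d_t\le0$ throughout, \eqref{gamegoal} follows from \eqref{easy} with $|B|=1$ and $g=0$. So we may assume $d_t=\alpha(m_t-p)$ with $0<p<1$ and $0<|\alpha|\le2$.

Call $t$ a \emph{crossing} if $(m_t-p)(m_{t+1}-p)\le0$. At a crossing $|m_t-p|\le6\mu$ and $|d_t|\le12\mu$. Let $Q_t=\E[x(1-x)]$. From \eqref{dx},
\begin{equation}\label{gamedx}
\begin{split}
\E_t\Delta x&=\frac1\sigma\Big(x(1-x)\big(d_t+O(\mu)\big)+\rho(1-2x)+O(\mu\rho)\Big),\\
\E_t(\Delta x)^2&\le C\mu^2\big(x(1-x)+\rho^2\big).
\end{split}
\end{equation}

\medskip\noindent\emph{Equilibrium near the boundary.}
If $p<1/4$, then at a crossing $m_t\le0.26$, and \eqref{box} gives
\[
\Delta m\ge\mu\rho\Big(\frac{0.74}{2.1}-\frac{0.26}{0.9}\Big)-C\mu^2>0
\]
for large $r_0$. So once $m_t\ge p$, this remains true, and there are at most two stretches of constant sign. The case $p>3/4$ is symmetric.

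\medskip\noindent\emph{Equilibrium in the middle.}
Let $1/4\le p\le3/4$. Only the rounds between the first crossing $t_0$ and the last crossing $t_1$ need attention. Put
\[
y_t=|m_t-p|,\qquad\chi=\operatorname{sign}\alpha,\qquad V_t=Q_t+\chi y_t .
\]
Both $y$ and $V$ change by at most $C\mu$ in one round. By \eqref{gamedx} and $\mu\le\rho$,
\begin{equation}\label{dy}
\chi\,\Delta y\ge\frac\mu3Q_t|d_t|-C\mu\rho .
\end{equation}
At a crossing this holds because both $|\Delta m|$ and $\mu|d_t|$ are at most $C\mu\rho$.

Next, there is an absolute constant $q\in(0,1/8]$ such that
\begin{equation}\label{dV}
\Delta V\ge\mu\rho/20\qquad\text{whenever }Q_t\le q\text{ and }y_t\le q .
\end{equation}
Indeed, \eqref{gamedx} and the identity $x(1-2x)=2x(1-x)-x$ show that, for $d_t\le12\mu$,
\[
\Delta\E x^2\le\mu\rho\big(CQ_t+C\mu-\tfrac23m_t\big).
\]
Since $m_t\ge1/8$, this is at most $-\mu\rho/20$ when $q$ is small. The same bound holds for $\Delta\E(1-x)^2$ when $d_t\ge-12\mu$. Now $V$ is the maximum (if $\alpha>0$) or the minimum (if $\alpha<0$) of
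\[
p-\E x^2=Q-(m-p)\qquad\text{and}\qquad1-p-\E(1-x)^2=Q+(m-p).
\]
It equals the first expression when $d\le0$ and the second when $d\ge0$. Away from crossings the same expression applies at $t$ and $t+1$, and at a crossing both expressions increase by at least $\mu\rho/20$. This proves \eqref{dV}.

Let $y_*=K\sqrt{\rho/|\alpha|}$, where the constant $K\ge2$ is so large that the right-hand side of \eqref{dy} is positive whenever $Q_t|d_t|\ge K^2\rho/8$. If $y_*>q/10$, then $e_t\le|\alpha|\le C\rho$, and we are done. So let $y_*\le q/10$. Since $y_*\ge\sqrt\rho\ge\sqrt\mu$, a change of size $C\mu$ is less than $y_*/4$. We claim that
\begin{equation}\label{ybound}
y_t\le3y_*\qquad(t_0\le t\le t_1).
\end{equation}

If $\alpha<0$, the inequalities $y\le y_*$ and $V\ge-y_*/4$ hold at $t_0$ and are preserved. Indeed, if $V\le0$, then $Q\le y\le q$, and $V$ increases by \eqref{dV}. If $y\ge y_*/2$, then $Q\ge y_*/4$, and $y$ decreases by \eqref{dy}.

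If $\alpha>0$ and $y>3y_*$ at some time, the inequalities $y\ge y_*/2$ and $V\ge2y_*$ hold from then on. Indeed, if $V\le3y_*$, then $V$ increases by \eqref{dV}. If $y\le y_*$, then $Q\ge y_*$, and $y$ increases by \eqref{dy}. No crossing can follow, which proves \eqref{ybound}.

By \eqref{ybound}, $|V_t-Q_t|\le3y_*\le0.3q$ on $[t_0,t_1]$, so \eqref{dV} applies whenever $V_t\le q/2$. Hence $V_t\ge\min\{\mu\rho(t-t_0)/20,\ q/2\}-y_*/4$. Let $t_2=t_0+\lceil160y_*/(\mu\rho)\rceil$. For $t_2\le t\le t_1$ we get
\[
Q_t\ge q_t:=\min\Big\{\frac{\mu\rho(t-t_0)}{40},\ \frac q{10}\Big\}\ge y_* .
\]
The rounds of $[t_0,t_1]$ before $t_2$ cost at most $3|\alpha|y_*(t_2-t_0)\le C/\mu$. For the remaining rounds, divide \eqref{dy} by $q_t$ and sum:
\[
\frac\mu3\sum|d_t|\le\Big|\sum\frac{\Delta y}{q_t}\Big|+C\sum\frac{\mu\rho}{q_t}.
\]
Since $1/q_t$ is nonincreasing, summation by parts and \eqref{ybound} bound the first term by $3y_*/q_{t_2}\le3$. The second term is at most $C\log(1/y_*)+C\mu\rho\tau\le C(\ell+\mu\rho\tau)$. This proves \eqref{gamegoal} and Theorem \ref{th4}.

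\end{document}
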